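# Sharp step-size rules for Lie bracket-based extremum seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Lie bracket-based extremum seeking with a time-varying gain $\gamma$, for an isolated local minimizer of a static cost with locally Lipschitz gradient. The gain need not be monotone. We assume that it is locally absolutely continuous and that $\int_0^\infty\Phi(|\gamma'|)dt<\infty$, where $\Phi(s)=s^2\log(e/s)$ for $s\le1$ and $\Phi(s)=s$ for $s\ge 1$. For almost every dither frequency, we prove that all solutions starting late enough in a compact subset of the gradient flow's region of attraction converge to the minimizer if and only if $\gamma\to0$ and $\int_0^\infty\gamma^2dt=\infty$. All initial times are allowed for large frequencies outside a set of finite measure. For gains of finite variation there are no exceptional frequencies. The order $s^2\log(1/s)$ is optimal: every smaller order at zero admits a gain for which, at every frequency, almost no solution of a $C^2$ system converges to a nondegenerate minimizer.**

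## I. Introduction

Extremum seeking controllers minimize a cost of which only the values are available, see [1], [2]. In the Lie bracket approach [3]–[5], oscillating inputs make the state follow a gradient flow approximately. With constant parameters, the state usually reaches only a neighborhood of the minimizer. This also applies to recent designs for nonsmooth costs [6]. Convergence to the minimizer itself has been obtained with vector fields that vanish at a known optimal value [5], with an additional state [7], and with time-varying tuning parameters [8], [9].

Grushkovskaya and Ebenbauer [10] showed that it suffices to multiply the standard Lie bracket algorithm by a suitable gain $\gamma(t)$. Their Theorem 1 concerns $C^2$ costs satisfying $(\nabla J(x),x-x^*)\ge\mu_1\|x-x^*\|^2$. It gives asymptotic convergence for all sufficiently high dither frequencies if $\gamma\in C^1$ is nonnegative and decreasing, and

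$$
(\mathrm{P}1)\ \int_0^\infty\gamma^2dt=\infty,\qquad (\mathrm{P}2)\ \int_0^\infty\max\{\gamma^3,|\gamma'|\}dt<\infty .
$$

These conditions are counterparts of the Robbins–Monro rules [11]. The theory of quasi-stochastic approximation [12], [13] suggests that the first half of (P2) is too strong: for different algorithms with deterministic probing, it admits power-law gains that are not square integrable. The second half of (P2) has another purpose, which is to prevent resonance between the gain and the dither.

In this paper, we find the optimal form of both halves. The integrability of $\gamma^3$ is replaced by $\gamma\to0$, and this condition and (P1) are shown to be necessary. The integrability of $|\gamma'|$ is replaced by that of $\Phi(|\gamma'|)$, at the price of a null set of frequencies. We prove that the null set cannot be avoided and that the order of $\Phi$ at zero cannot be reduced. For vanishing gains satisfying (P1), the results give the following picture on the $L^p$ scale.

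| Condition on the gain | Frequencies with convergence from late initial times |
|---|---|
| $\gamma'\in L^1$ | all |
| $\gamma'\in L^p$, $1<p<2$ | almost all, but every integer can be exceptional |
| $\gamma'\in L^p$, $p\ge2$ | possibly none |

We also remove the monotonicity of the gain and the convexity-type assumption on the cost. The convergence theorem of [10] is a special case of our Theorem 1.

Several ideas come from outside control theory. Results valid for almost every frequency under an $L^p$ condition on a derivative, $p<2$, were proved by Christ and Kiselev for Schrödinger operators [14]. Lewko and Lewko [15] bounded the 2-variation of Fourier partial sums under the condition $\sum|c_k|^2\log k<\infty$, and Lyons and Yang [16] bounded their iterated integrals. Our Lemma 1 is a continuous, rearrangement-invariant version of these bounds. Lemma 2 adapts an argument of Davie [17]. The counterexample uses frequency sweeps, whose logarithmically large iterated integrals were found by Muscalu, Tao and Thiele [18]. In their Dirac system this term only changes a phase. We show that in extremum seeking it expands volume and destroys convergence.

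*Notations:* $\mathbb R^+=[0,\infty)$; $e_j$ is the $j$-th unit vector; $B_r$ is the closed ball of radius $r$ centered at $x^*$; $Df$ is the Jacobian of $f$; $[f,g]=Dg\,f-Df\,g$. Norms of vectors and matrices are Euclidean. For a measure $\nu$, we write $\nu(s,t)$ for the mass of the *open* interval $(s,t)$. The value of a constant $C$ may change from line to line.

## II. Main results

### A. Problem statement and extremum seeking algorithm

Let $D\subset\mathbb R^n$ be a domain and $J:D\to\mathbb R$ a cost. We consider the algorithm of [10],

$$
\dot x=\gamma(t)\sum_{j=1}^n\big(F_{1j}(J(x))u_{1j}(t)+F_{2j}(J(x))u_{2j}(t)\big)e_j, \tag{1}
$$

$$
u_{1j}(t)=\sqrt{2j\omega}\cos(j\omega t),\qquad u_{2j}(t)=\sqrt{2j\omega}\sin(j\omega t).
$$

The dither frequency is $\omega>0$, and $\varepsilon=2\pi/\omega$ is the period used as the parameter in [10].

*Assumption 1:* $J\in C^1(D)$ has a locally Lipschitz gradient. The point $x^*\in D$ is a local minimizer and an isolated critical point of $J$.

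*Assumption 2:* $F_{1j},F_{2j}\in C^1(\mathbb R)$ satisfy $F_{1j}F_{2j}'-F_{2j}F_{1j}'\equiv-1$, and the functions $F_{sj}\circ J$ have locally Lipschitz gradients.

Standard choices of $(F_{1j},F_{2j})$ are $(z,1)$ [3] and $(\sin z,\cos z)$ [4]. The identity in Assumption 2 excludes pairs with a common zero.

We use a single index $i=(s,j)$ and put $f_i(x)=F_{sj}(J(x))e_j$. Then (1) becomes

$$
\dot x=\gamma(t)\sum_if_i(x)u_i(t),\qquad\text{and}\qquad \sum_{j=1}^n[f_{1j},f_{2j}]=-\nabla J. \tag{2}
$$

By Assumption 1, $J-J(x^*)$ is a strict local Lyapunov function for $\dot z=-\nabla J(z)$. We denote by $\mathcal A\subset D$ the region of attraction of $x^*$ for this gradient flow.

*Remark 1:* The hypotheses of [10, Theorem 1] imply ours. The inequality $(\nabla J(x),x-x^*)\ge\mu_1\|x-x^*\|^2$ gives $B_\delta\subset\mathcal A$ for $\delta<\mathrm{dist}(x^*,\partial D)$, and it makes $\nabla^2J(x^*)$ positive definite. Regularity is expressed in [10] by the continuity of the first and second Lie derivatives of the $f_i$. Since $F_{1j}^2+F_{2j}^2>0$, each $\partial/\partial x_j$ is a combination of $L_{f_{1j}}$ and $L_{f_{2j}}$ with $C^1$ coefficients. Hence the first Lie derivatives are $C^1$, and therefore $f_i\in C^2(D)$.

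### B. Convergence properties

Let $\Phi(0)=0$, $\Phi(s)=s^2\log(e/s)$ for $0<s\le1$, and $\Phi(s)=s$ for $s\ge1$. Our step-size rules are

$$
(\mathrm S1)\ \int_0^\infty\gamma^2dt=\infty,\qquad(\mathrm S2)\ \lim_{t\to\infty}\gamma(t)=0,\qquad(\mathrm S3)\ \int_0^\infty\Phi(|\gamma'|)dt<\infty .
$$

Condition (S3) holds whenever $\gamma'\in L^p$ for some $p\in[1,2)$, because $\Phi(s)\le C_ps^p$.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and let $\gamma:\mathbb R^+\to\mathbb R$ be locally absolutely continuous and satisfy (S3). There exist sets $\mathcal N\subset\mathcal B\subset(0,\infty)$, depending only on $\gamma$ and $n$, such that $\mathcal N$ has Lebesgue measure zero, $\mathcal B$ has finite measure, both are empty if $\gamma'\in L^1$, and the following statements hold.*

*(i) Suppose (S1) and (S2) hold, and let $K\subset\mathcal A$ be compact. There is an $\hat\omega$ such that, for every $\omega>\hat\omega$ with $\omega\notin\mathcal B$ and every $t_0\ge0$, each solution of (1) with $x(t_0)\in K$ exists on $[t_0,\infty)$ and tends to $x^*$.*

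*(ii) Under the hypotheses of (i), for every $\omega\notin\mathcal N$ there is a $\hat t$ such that the same conclusion holds for all $t_0\ge\hat t$.*

*(iii) If (S2) fails, then no solution tends to $x^*$, for any $\omega>0$. If (S2) holds and (S1) fails, then for every $\omega\notin\mathcal N$, every $x^0\in D\setminus\{x^*\}$ and all sufficiently large $t_0$, the solution with $x(t_0)=x^0$ does not tend to $x^*$.*

Conditions (P1) and (P2) imply (S1), (S2) and $\gamma'\in L^1$. By Remark 1, part (i) therefore contains [10, Theorem 1]. The next theorem shows that (S3) cannot be relaxed, even for gains with $\gamma^3\in L^1$.

**Theorem 2:** *Let $\Psi:\mathbb R^+\to\mathbb R^+$ be nondecreasing, with*

$$
\liminf_{s\to0^+}\frac{\Psi(s)}{s^2\log(1/s)}=0. \tag{3}
$$

*There is a gain $\gamma\in C^1(\mathbb R^+;\mathbb R^+)$ that satisfies (S1), (S2), $|\gamma'|\le1$ and*

$$
\int_0^\infty\big(\gamma^3+\Psi(|\gamma'|)\big)dt<\infty,
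$$

*and has the following property. Consider any system (1), in any dimension, for which Assumptions 1 and 2 hold, $J$ and the $f_i$ are $C^2$ near $x^*$, and $\nabla^2J(x^*)$ is positive definite. For every $\omega>0$ and $t_0\ge0$, the initial states $x(t_0)$ whose solutions tend to $x^*$ form a set of Lebesgue measure zero.*

*Remark 2:* Theorem 2 applies to $\Psi(s)=s^2$ and to every system covered by [10, Theorem 1]. If a nondecreasing $\Psi$ does not satisfy (3), then $\Phi\le C\Psi$ on each bounded interval. Thus, for gains with bounded derivative, the condition $\int_0^\infty\Psi(|\gamma'|)dt<\infty$ can replace (S3) in Theorem 1 *if and only if* (3) fails. This is optimality among integral conditions on $|\gamma'|$. We do not claim that (S3) is necessary for each individual gain.

For the class of gains considered in [10], parts (i) and (iii) of Theorem 1 give a complete answer.

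**Corollary 1 (Gains of finite variation):** *Let Assumptions 1 and 2 hold, and let $\gamma$ be locally absolutely continuous with $\gamma'\in L^1$, for instance nonnegative and nonincreasing. Then (S1) and (S2) together are equivalent to the following property: for every compact $K\subset\mathcal A$ and all sufficiently large $\omega$, all solutions with $t_0\ge0$ and $x(t_0)\in K$ tend to $x^*$.*

Under global bounds, no restriction on the size of $\omega$ or on the initial data is needed.

**Corollary 2 (Global convergence):** *Let the hypotheses of Theorem 1(i) hold with $D=\mathbb R^n$ and $(F_{1j},F_{2j})=(\sin,\cos)$. Suppose that $\nabla J$ is bounded, is globally Lipschitz and vanishes only at $x^*$. Suppose also that $J(x)\to\infty$ and $\liminf\|\nabla J(x)\|>0$ as $\|x\|\to\infty$. Then, for every $\omega\notin\mathcal N$, all solutions of (1) tend to $x^*$.*

**Corollary 3 (Convergence speed):** *Let Assumptions 1 and 2 hold, with $J\in C^2$ near $x^*$ and $\nabla^2J(x^*)$ positive definite. Let $\gamma\in C^1$ be positive and nonincreasing, satisfy (S1) and (S2), and have $\gamma'/\gamma^3\to0$. Then, for every $\omega>0$, each solution tending to $x^*$ satisfies*

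$$
0<\limsup_{t\to\infty}\frac{\|x(t)-x^*\|}{\gamma(t)}<\infty .
$$

An error of the order of the gain is also known in quasi-stochastic approximation [12].

### C. Proof of Theorem 1

*Notations:* Let

$$
U_{1j}(t)=\sqrt{2/(j\omega)}\,\sin(j\omega t),\qquad U_{2j}(t)=-\sqrt{2/(j\omega)}\,\cos(j\omega t),
$$

so that $\dot U=u$ and $\|U\|^2\le2n/\omega$. We split $\gamma'=g+q$. If $\gamma'\in L^1$, we take $g=0$. Otherwise we take $g=\gamma'\mathbf 1_{\{|\gamma'|\le1\}}$. By (S3), in both cases $q\in L^1$, $g\in L^2$ and $\int_0^\infty\Phi(|g|)dt<\infty$. Define

$$
X(t)=-\int_0^tgU\,dr,\qquad X_{st}=X(t)-X(s),\qquad \mathbb X^{li}_{st}=\int_s^tX^l_{sr}\dot X^i(r)\,dr .
$$

For $s<r<t$, these quantities satisfy Chen's identity

$$
\mathbb X^{li}_{st}=\mathbb X^{li}_{sr}+\mathbb X^{li}_{rt}+X^l_{sr}X^i_{rt}. \tag{4}
$$

We put $h_{il}=Df_i\,f_l$. Vector fields on $\mathbb R^n$ are called *globally regular* if they are bounded and have bounded, globally Lipschitz Jacobians.

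The path $X$ describes the interaction of the gain with the dither, and its length may be infinite. Steps a) and b) control its effect by means of cancellation. Step c) compares (1) with the gradient flow. Steps d) and e) prove sufficiency and necessity.

*a) Interaction of the gain and the dither:* We use the Carleson–Hunt inequality [19], [20] in its version on the real line [21, Ch. 6]. It states that there is an absolute constant $C_H$ such that, for all $\varphi\in L^2(\mathbb R)$,

$$
\int_{\mathbb R}(\mathcal C\varphi)(\xi)^2d\xi\le C_H\|\varphi\|_{L^2}^2,\qquad(\mathcal C\varphi)(\xi)=\sup_{s<t}\Big|\int_s^t\varphi(r)e^{\mathrm i\xi r}dr\Big|. \tag{5}
$$

**Lemma 1:** *There are a constant $A_0$ and an integrable function $Q:(0,\infty)\to[0,\infty]$, depending only on $g$ and $n$, with the following property. Whenever $Q(\omega)<\infty$, there is a Borel measure $\nu$ on $(0,\infty)$ of total mass at most $(A_0+Q(\omega))/\omega$ such that*

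$$
\|X_{st}\|^2\le\nu(s,t),\qquad\|\mathbb X_{st}\|\le\nu(s,t)\qquad\text{for all }0\le s<t. \tag{6}
$$

*If $g=0$, then $Q=0$ and $\nu=0$.*

*Proof:* Let $A=\int_0^\infty(g^2+e^{-t})dt$. For $m\ge0$, divide $\mathbb R^+$ into $2^m$ consecutive intervals, on each of which $g^2+e^{-t}$ has integral $A2^{-m}$. Call them the cells of level $m$. Each cell $I$ is divided into two cells of the next level by a point $c_I$. On bounded intervals, the mesh of these partitions tends to zero. Put

$$
o_I=\sup_{s,t\in I}\|X_{st}\|,\qquad\nu=\sum_Io_I^2\,\delta_{c_I},
$$

where the sum runs over the cells of all levels and $\delta_c$ is the unit mass at $c$.

The smallest cell $I$ whose closure contains $[s,t]$ has $c_I\in(s,t)$. This gives the first inequality in (6).

For the second, cut $[s,t]$ at the points $c_I\in(s,t)$, one level after another. By (4), the cut at $c_I$ produces a cross term of norm at most $o_I^2$. After $m$ levels we obtain

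$$
\|\mathbb X_{st}\|\le\nu(s,t)+\sum_{[s',t']}\|\mathbb X_{s't'}\|,
$$

where $[s',t']$ runs over the resulting pieces. Since $X$ is Lipschitz, $\|\mathbb X_{s't'}\|\le C(t'-s')^2$. The last sum therefore tends to zero as $m\to\infty$.

It remains to bound the total mass. Let $g_m=g\mathbf 1_{\{|g|\le2^{-m/4}\}}$. On a cell $I$ of level $m$,

$$
\int_I|g-g_m|dt\le2^{m/4}\int_Ig^2dt\le A2^{-3m/4}.
$$

Estimating the contributions of $g-g_m$ and $g_m$ separately, we get

$$
\omega\,o_I^2\le4nA^22^{-3m/2}+4\sum_{j=1}^n\mathcal C(g_m\mathbf 1_I)(j\omega)^2 .
$$

The first terms, summed over all cells, give $A_0=4nA^2\sum_m2^{-m/2}$. Let $Q(\omega)$ be the sum of the second terms over all cells. By (5),

$$
\int_0^\infty Q\,d\omega\le4nC_H\sum_{m\ge0}\int_0^\infty g_m^2dt\le4nC_H\int_{\{g\ne0\}}g^2\Big(1+4\log_2\frac1{|g|}\Big)dt .
$$

The last integral is at most $C\int_0^\infty\Phi(|g|)dt<\infty$. ∎

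We define $\mathcal N=\{Q=\infty\}$ and $\mathcal B=\{Q>1\}$. These sets have the measure properties stated in Theorem 1, and both are empty if $\gamma'\in L^1$.

*b) Effect of $X$ on a nonlinear system:*

**Lemma 2:** *Let the $f_i$ be globally regular and let $V>0$. There are $C$ and $\eta_0\in(0,1]$, depending only on $V$, $n$ and the bounds on the $f_i$, with the following property. Suppose that (6) holds with $\nu(a,b)\le\eta^2$, where $0\le\eta\le\eta_0$. Let $y$ be absolutely continuous on $[a,b]$, with*

$$
\dot y=\sum_if_i(y)\dot X^i+v,\qquad\int_a^b\|v\|dt\le V .
$$

*Then $\big\|\int_a^b\sum_if_i(y)\dot X^idt\big\|\le C\eta^{1/2}$.*

*Proof:* Write $y_s=y(s)$. For $a\le s<t\le b$, define

$$
E_{st}=\int_s^t\sum_if_i(y)\dot X^idr-\sum_if_i(y_s)X^i_{st}-\sum_{i,l}h_{il}(y_s)\mathbb X^{li}_{st}.
$$

Choose $\lambda\in(0,1]$ with $\lambda\int_a^b\|\dot X\|dt\le1$, and consider the measure $\mathfrak m=\nu+(\|v\|+\lambda\|\dot X\|)dt$ on $(a,b)$. Its mass is at most $V+2$. Estimating the integrals by absolute values gives $\|E_{st}\|\le C\lambda^{-2}\mathfrak m(s,t)^2$. Hence there is a smallest finite $\Lambda\ge0$ such that

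$$
\|E_{st}\|\le\Lambda\,\mathfrak m(s,t)^{5/4}\qquad\text{for all }a\le s<t\le b .
$$

Fix $s<t$ with $\mu=\mathfrak m(s,t)>0$, and put $w=\nu(s,t)\le\min\{\mu,\eta^2\}$. Let $r\in(s,t)$ be a median of $\mathfrak m$ on $(s,t)$, so that $\mathfrak m(s,r)\le\mu/2$ and $\mathfrak m(r,t)\le\mu/2$. By (4),

$$
\begin{aligned}
E_{st}-E_{sr}-E_{rt}={}&\sum_i\Big(f_i(y_r)-f_i(y_s)-\sum_lh_{il}(y_s)X^l_{sr}\Big)X^i_{rt}\\
&+\sum_{i,l}\big(h_{il}(y_r)-h_{il}(y_s)\big)\mathbb X^{li}_{rt}.
\end{aligned} \tag{7}
$$

The vector

$$
\Theta=y_r-y_s-\sum_lf_l(y_s)X^l_{sr}=E_{sr}+\sum_{i,l}h_{il}(y_s)\mathbb X^{li}_{sr}+\int_s^rv
$$

satisfies $\|\Theta\|\le C(1+\Lambda)\mu$. By the Lipschitz continuity of $f_i$ and Taylor's formula, the first bracket in (7) has norm at most $C(\|\Theta\|+w)$. The second has norm at most $C(\|\Theta\|+w^{1/2})$. Since $w\le1$ and $w^{1/2}\le\eta^{1/2}\mu^{1/4}$, the norm of (7) is at most

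$$
C(\|\Theta\|+w)w^{1/2}\le C(1+\Lambda)\eta^{1/2}\mu^{5/4}.
$$

Also, $\|E_{sr}\|+\|E_{rt}\|\le2\Lambda(\mu/2)^{5/4}$. Consequently,

$$
\Lambda\le2^{-1/4}\Lambda+C(1+\Lambda)\eta^{1/2},
$$

where $C$ does not depend on $\lambda$. For small $\eta_0$ this gives $\Lambda\le C\eta^{1/2}$. The claim follows from the definition of $E_{ab}$ and (6). ∎

*c) Comparison with the Lie bracket system:* Suppose (S2) holds. For $\omega\notin\mathcal N$ and $a\ge0$, put

$$
\sigma(\omega,a)=\omega^{-1/2}\Big(\sup_{t\ge a}|\gamma(t)|+\|q\|_{L^1(a,\infty)}+\|g\|_{L^2(a,\infty)}\Big)+\nu(a,\infty)^{1/2}.
$$

This function is nonincreasing in $a$. By Lemma 1, with a constant $C_\gamma$ independent of $\omega$,

$$
\lim_{a\to\infty}\sigma(\omega,a)=0\quad(\omega\notin\mathcal N),\qquad\sigma(\omega,0)\le C_\gamma\omega^{-1/2}\quad(\omega\notin\mathcal B). \tag{8}
$$

**Lemma 3:** *Let the $f_i$ be arbitrary globally regular fields, let $G=\sum_j[f_{1j},f_{2j}]$, and fix $T,\omega_0>0$. There are $C,\sigma_0>0$, depending only on $T$, $\omega_0$, $n$ and the bounds on the $f_i$, with the following property. Let $\omega\ge\omega_0$, $\omega\notin\mathcal N$ and $\sigma=\sigma(\omega,a)\le\sigma_0$. Let $x$ solve the differential equation in (2), and let $z'=G(z)$, $z(0)=x(a)$. Then, for $t\ge a$,*

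$$
\|x(t)-z(\tau)\|\le C\sigma^{1/2}\qquad\text{whenever}\quad\tau=\int_a^t\gamma^2dr\le T .
$$

*If $g=0$, the bound can be replaced by $C\sigma$.*

*Proof:* Take $\sigma_0\le1$. We make the usual averaging substitution

$$
y=x-\gamma\sum_if_i(x)U_i,
$$

for which $\|y-x\|\le C\sigma$. Differentiation gives

$$
\dot y=-\gamma'\sum_if_i(x)U_i-\gamma^2\sum_{i,l}h_{il}(x)U_iu_l. \tag{9}
$$

The first term equals $\sum_if_i(y)\dot X^i+v_0$, where

$$
v_0=-q\sum_if_i(x)U_i-g\sum_i\big(f_i(x)-f_i(y)\big)U_i .
$$

Thus $\|v_0\|\le C(\omega^{-1/2}|q|+\omega^{-1}|\gamma g|)$. By the Cauchy–Schwarz inequality,

$$
\omega^{-1}\int_a^t|\gamma g|dr\le(T/\omega_0)^{1/2}\sigma,\qquad\omega^{-1}\int_a^t|\gamma q|dr\le\sigma^2. \tag{10}
$$

In particular, $\int_a^t\|v_0\|dr\le C\sigma$.

The products $U_iu_l$ are bounded independently of $\omega$. Hence the second term of (9) has $L^1$ norm at most $CT$ on $[a,t]$. For small $\sigma_0$, Lemma 2 applies with $\eta=\sigma$ and yields

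$$
\Big\|\int_a^t\sum_if_i(y)\dot X^idr\Big\|\le C\sigma^{1/2}. \tag{11}
$$

Let $c_{il}$ be the mean value of $U_iu_l$. It equals $1$ for $i=(1,j)$, $l=(2,j)$, equals $-1$ for $i=(2,j)$, $l=(1,j)$, and is zero otherwise. Therefore $-\sum_{i,l}c_{il}h_{il}=G$.

The function $U_iu_l-c_{il}$ has a primitive bounded by $C/\omega$. Since $h_{il}$ is Lipschitz, $\|\frac d{dt}h_{il}(x)\|\le C|\gamma|\omega^{1/2}$ almost everywhere. Integration by parts and (10) give

$$
\Big\|\int_a^t\gamma^2h_{il}(x)(U_iu_l-c_{il})dr\Big\|\le\frac C\omega\Big(\sup_{r\ge a}\gamma^2+\int_a^t|\gamma\gamma'|dr+\omega^{1/2}\int_a^t|\gamma|^3dr\Big)\le C\sigma .
$$

Combining these estimates, we obtain

$$
\Big\|x(t)-x(a)-\int_a^t\gamma^2G(x)dr\Big\|\le C\sigma^{1/2}.
$$

For $z(\int_a^t\gamma^2)$ the corresponding expression is zero. Since $G$ is globally Lipschitz, Gronwall's inequality proves the claim. If $g=0$, the integral in (11) vanishes and all other errors are $O(\sigma)$. ∎

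*d) Proof of (i) and (ii):* We pass from finite intervals to the half-line by the standard comparison argument, cf. [22], [23]. Let $\phi_\tau$ be the gradient flow. Enlarge $K$ so that it contains a ball $B_r\subset\mathcal A$. Attraction is uniform on compact subsets of $\mathcal A$, so there is a $T>0$ with $\phi_\tau(K)\subset B_{r/2}$ for all $\tau\ge T$. The compact set $K_1=\phi_{[0,T]}(K)$ contains all forward orbits from $K$.

Choose $d\in(0,r/2)$ such that the closed $d$-neighborhood $K_2$ of $K_1$ lies in $D$. Multiply the $f_i$ by a smooth function that has compact support in $D$ and equals $1$ near $K_2$. The modified fields are globally regular, and $G=-\nabla J$ near $K_2$.

We arrange that $\sigma(\omega,t_0)\le\sigma_0$ and $C\sigma(\omega,t_0)^{1/2}\le d$ in Lemma 3. In case (i), take $\omega_0=1$. By (8), both inequalities hold for all large $\omega\notin\mathcal B$ and all $t_0\ge0$. In case (ii), take $\omega_0=\omega$. By (8), they hold for all large $t_0$.

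By (S1), there are times $t_m\to\infty$ with $\int_{t_m}^{t_{m+1}}\gamma^2dt=T$. Let $x$ solve the modified system with $x(t_0)\in K$. If $x(t_m)\in K$, then Lemma 3 shows that $x(t)\in K_2$ on $[t_m,t_{m+1}]$ and $x(t_{m+1})\in B_r\subset K$. By induction, $x$ stays in $K_2$. It therefore solves the original system on $[t_0,\infty)$.

Given $\rho>0$, choose $T'$ with $\phi_\tau(K)\subset B_\rho$ for all $\tau\ge T'$. For every large $t$ there is an $m=m(t)$ with

$$
T'\le\int_{t_m}^t\gamma^2dr\le T'+T,
$$

and $m(t)\to\infty$ as $t\to\infty$. Lemma 3 with the horizon $T'+T$ gives, for large $t$,

$$
\|x(t)-x^*\|\le\rho+C\sigma(\omega,t_m)^{1/2}.
$$

By (8), $\limsup_{t\to\infty}\|x(t)-x^*\|\le\rho$. Since $\rho$ is arbitrary, $x(t)\to x^*$.

*e) Proof of (iii):* Suppose that some solution tends to $x^*$. By Assumption 2,

$$
\psi(t)=F_{11}(J(x^*))u_{11}(t)+F_{21}(J(x^*))u_{21}(t) \tag{12}
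$$

is a nonzero sinusoid. Every interval $[t,t+2\varepsilon]$ contains a half-period $[t',t'']$ on which $\psi\ge0$. The integral of $\psi$ over it is a constant $c>0$. Integrating the first equation of (1), we get, as $t\to\infty$,

$$
x_1(t'')-x_1(t')=\gamma(t)\big(c+o(1)\big)+O\Big(\int_t^{t+2\varepsilon}|\gamma'|dr\Big). \tag{13}
$$

The left side tends to zero. So does the last term, because $\gamma'\in L^1+L^2$. Hence $\gamma(t)\to0$.

Finally, suppose that (S2) holds, $\gamma\in L^2$ and $\omega\notin\mathcal N$. Cut off the fields outside a neighborhood of $x^0$. For large $t_0$, Lemma 3 with $T=1$ gives

$$
\sup_{t\ge t_0}\|x(t)-x^0\|\le C\sigma(\omega,t_0)^{1/2}+C\int_{t_0}^\infty\gamma^2dt .
$$

The right side tends to zero as $t_0\to\infty$. For large $t_0$, the solution thus stays where the fields were not modified, and remains at a positive distance from $x^*$. ∎

### D. Proof of Theorem 2

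*a) Construction of the gain:* For $k=1,2,\dots$ we place a slow pulse and then a frequency sweep, each starting where the previous piece ends. In the formulas for a piece, $s$ denotes the time elapsed since its start.

For the $k$-th pulse, use (3) to choose $\beta_k\in(0,2^{-k}]$ with $\Psi(\beta_k^3)\le\beta_k^3$. Put

$$
\gamma=\beta_k\big(1-\cos(\beta_k^2s)\big),\qquad0\le s\le2\pi/\beta_k^2 .
$$

On this pulse, $|\gamma'|\le\beta_k^3$ and

$$
\int\gamma^2=3\pi,\qquad\int\gamma^3\le6\pi\beta_k,\qquad\int\Psi(|\gamma'|)\le2\pi\beta_k .
$$

Let $T_k$ be the end of this pulse, and put

$$
\ell_k=k^2\Big(1+\int_0^{T_k}\gamma\,dt\Big).
$$

By (3), there are arbitrarily small $b_k>0$ such that

$$
\Psi(kb_k)\le2^{-k}\ell_k^{-1}b_k^2\log(1/b_k).
$$

Take one so small that $kb_k\le2^{-k}$, that $\log(1/b_k)\ge2\ell_k$, and that some positive integer multiple $N_k$ of $4\pi/k$ satisfies

$$
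\ell_k\le N_kb_k^2\log(1/b_k)\le2\ell_k. \tag{14}
$$

In particular, $N_kb_k^2\le1$. The $k$-th sweep is

$$
\gamma=b_k(1-\cos\theta),\qquad\theta=ks-\frac{ks^2}{2N_k},\qquad0\le s\le N_k .
$$

Its instantaneous frequency $\dot\theta$ decreases linearly from $k$ to $0$. On this sweep, $|\gamma'|\le kb_k$ and

$$
\int\gamma^3\le8b_k,\qquad\int\Psi(|\gamma'|)\le N_k\Psi(kb_k)\le2^{1-k}.
$$

Both $\gamma$ and $\gamma'$ vanish at the ends of every piece, and $T_k\to\infty$. Hence $\gamma\in C^1(\mathbb R^+;\mathbb R^+)$. Summing the above estimates gives all the stated conditions on $\gamma$.

*b) Approach to resonance:* Fix the system and $\omega$. From now on, constants may depend on them, but not on $k$. Let $k\ge n\omega+1$, and write $b=b_k$, $N=N_k$ and $\Delta=\dot\theta-n\omega$. Let $I_k=[T_k,T_k^*]$ be the initial part of the $k$-th sweep, on which $\Delta$ decreases from $k-n\omega$ to $\sqrt b$. By (14),

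$$
Y_k:=b^2\int_{I_k}\frac{dt}\Delta=\frac{b^2N}k\log\frac{k-n\omega}{\sqrt b}\ge\frac{\ell_k}{2k}. \tag{15}
$$

On $I_k$,

$$
\gamma\,(u_{1j}+\mathrm iu_{2j})=b\sqrt{2j\omega}\Big(e^{\mathrm ij\omega t}-\tfrac12e^{\mathrm i(j\omega t+\theta)}-\tfrac12e^{\mathrm i(j\omega t-\theta)}\Big).
$$

Each phase $\varphi$ in this formula has a monotone derivative of constant sign. Moreover, $|\dot\varphi|\ge\omega$, except for the resonant phase $\varphi_*=n\omega t-\theta$ with $j=n$, for which $\dot\varphi_*=-\Delta$. For each term we write

$$
be^{\mathrm i\varphi}=\frac d{dt}\Big(\frac{be^{\mathrm i\varphi}}{\mathrm i\dot\varphi}\Big)-be^{\mathrm i\varphi}\frac d{dt}\Big(\frac1{\mathrm i\dot\varphi}\Big).
$$

The last expression has $L^1(I_k)$ norm at most $b/\min|\dot\varphi|$. This gives a decomposition

$$
\gamma u=\dot P+\dot Z+R,\qquad\|P\|\le Cb,\qquad\int_{I_k}\|R\|dt\le C\sqrt b,
$$

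in which $Z$ comes from the resonant phase and $P$ from all the others. The vector $Z$ has only two nonzero components, $(1,n)$ and $(2,n)$, which we label $1$ and $2$:

$$
Z_1+\mathrm iZ_2=\frac{b\sqrt{2n\omega}}{2\mathrm i\Delta}\,e^{\mathrm i\varphi_*}.
$$

It follows that

$$
\|Z\|\le\frac{Cb}\Delta\le C\sqrt b,\qquad\int_{I_k}\|\dot Z\|dt\le C(bN+1),\qquad Z_1\dot Z_2-Z_2\dot Z_1=-\frac{n\omega b^2}{2\Delta}.
$$

Integration by parts and $b^2N\le1$ give $\int_{I_k}Z_i\dot P_l\,dt=O(1)$. Also, $\int_{I_k}Z_iR_l\,dt=O(1)$. The expression $Z_i\dot Z_l+Z_l\dot Z_i$ is the derivative of $Z_iZ_l$, so its integral is $O(1)$ as well. Therefore

$$
\int_{I_k}Z_1\gamma u_2\,dt=-\frac{n\omega}4Y_k+O(1),\qquad\int_{I_k}Z_2\gamma u_1\,dt=\frac{n\omega}4Y_k+O(1), \tag{16}
$$

and all other integrals $\int_{I_k}Z_i\gamma u_l\,dt$ are $O(1)$.

*c) Expansion of volume:* Put $d_i=\operatorname{div}f_i$ and $M_{il}=(\nabla d_i,f_l)$. The functions $M_{il}$ are continuous near $x^*$. We have $d_{sn}=F_{sn}'(J)\,\partial_nJ$ and $\nabla J(x^*)=0$. Hence, by Assumption 2,

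$$
M_{12}(x^*)-M_{21}(x^*)=\big(F_{1n}'F_{2n}-F_{2n}'F_{1n}\big)(J(x^*))\,H=H,\qquad H=\partial_n^2J(x^*)>0 .
$$

Let $x$ be a solution that stays in a small ball $B_\rho$ during $I_k$. Let $\kappa(\rho)=\max_{B_\rho}\|M-M(x^*)\|$. Integration by parts gives

$$
\int_{I_k}\sum_id_i(x)\gamma u_i\,dt=-\int_{I_k}\sum_{i,l}M_{il}(x)(P_i+Z_i)\gamma u_l\,dt+O(1).
$$

The terms containing $P$ contribute $O(b^2N)=O(1)$. In the terms containing $Z$, replacing $M(x)$ by $M(x^*)$ costs at most $C\kappa(\rho)Y_k$. By (16),

$$
\int_{I_k}\sum_id_i(x)\gamma u_i\,dt\ge\Big(\frac{n\omega H}4-C\kappa(\rho)\Big)Y_k-C,
$$

where $C$ is independent of small $\rho$. Fix $\rho$ so that the bracket is at least $c=n\omega H/8$.

Now let $S\ge t_0$ be an integer. Let $E_S$ be the compact set of states at time $S$ whose solutions remain in $B_\rho$ for all $t\ge S$. For such a solution, the divergence of the right side of (1) is bounded in absolute value by $C\gamma$. Thus, by (15), for all large $k$,

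$$
\int_S^{T_k^*}\sum_id_i(x)\gamma u_i\,dt\ge W_k:=\Big(\frac{ck}2-C\Big)\Big(1+\int_0^{T_k}\gamma\,dt\Big).
$$

The solution map from time $S$ to time $T_k^*$ is injective and sends $E_S$ into $B_\rho$. Liouville's formula gives

$$
e^{W_k}\operatorname{vol}(E_S)\le\operatorname{vol}(B_\rho).
$$

Since $W_k\to\infty$, the set $E_S$ has measure zero.

Every solution tending to $x^*$ satisfies $x(S)\in E_S$ for some integer $S\ge t_0$. The solution map from $t_0$ to $S$ is a $C^1$ diffeomorphism between open sets. The initial states of these solutions therefore lie in a countable union of null sets. ∎

### E. Proofs of Corollaries 2 and 3

*Corollary 2:* Here $\mathcal A=\mathbb R^n$ and the $f_i$ are globally regular, so all solutions exist for all future times. Choose $c$ and $\beta>0$ such that $\|\nabla J\|\ge\beta$ outside $\{J\le c\}$. Then $J(\phi_1(z))\le\max\{c,J(z)-\beta^2\}$ for all $z$.

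Choose times $t_m$ with $\int_{t_m}^{t_{m+1}}\gamma^2dt=1$. Since $J$ is globally Lipschitz, Lemma 3 and (8) give

$$
J(x(t_{m+1}))\le\max\{c,\,J(x(t_m))-\beta^2\}+o(1).
$$

Thus $x(t_m)$ lies in the compact set $\{J\le c+1\}$ for all large $m$, and Theorem 1(ii) applies. ∎

*Corollary 3:* Here $g=0$ and $\sigma(\omega,a)=2\omega^{-1/2}\gamma(a)$. On a small ball around $x^*$, the gradient flow does not increase the distance to $x^*$, and it reduces this distance by a factor of at least $4$ in some time $T$. Choose $t_m$ with $\int_{t_m}^{t_{m+1}}\gamma^2dt=T$, and put $r_m=\|x(t_m)-x^*\|$. Lemma 3, applied to fields cut off outside a neighborhood of this ball, gives for large $m$

$$
r_{m+1}\le\tfrac14r_m+C\gamma(t_m),\qquad\|x(t)-x^*\|\le r_m+C\gamma(t_m)\quad\text{on }[t_m,t_{m+1}].
$$

Since $|\gamma'|/\gamma=o(\gamma^2)$, we have $\gamma(t_{m+1})/\gamma(t_m)\to1$. Hence $r_m/\gamma(t_m)$ is bounded, which proves the upper bound.

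In (13), the last term is now $o(\gamma(t))$. For large $t$, one of the points $s\in\{t',t''\}$ therefore satisfies $\|x(s)-x^*\|\ge c\gamma(t)/4\ge c\gamma(s)/4$. This proves the lower bound. ∎

## III. Examples

*Slowly decaying gains.* Let $\gamma(t)=\lambda(\alpha+t)^{-\kappa}$ with $\lambda,\alpha>0$ and $\kappa\ge0$. By Corollary 1, the exact range for convergence is $0<\kappa\le1/2$. The range obtained in [10] is $1/3<\kappa\le1/2$. The gain $1/\log(e+t)$ is also admissible, although none of its positive powers is integrable.

*A gain of infinite variation.* The gain

$$
\gamma(t)=(1+t)^{-1/4}\big(2+\sin\sqrt{1+t}\big)
$$

is not monotone and violates both halves of (P2). It satisfies (S1) and (S2), and $\gamma'=O(t^{-3/4})$ belongs to $L^{3/2}$. Theorem 1 therefore applies.

*Exceptional frequencies.* Fix a system satisfying Assumptions 1 and 2. Choose $\vartheta$ such that

$$
a_\vartheta=F_{11}(J(x^*))\cos\vartheta-F_{21}(J(x^*))\sin\vartheta\ne0,
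$$

and put

$$
\gamma(t)=\frac1{\sqrt{1+t}}+\frac{p(t)}{1+t},\qquad p(t)=\sum_{m=1}^\infty3^{-m}\cos(mt+\vartheta).
$$

This gain is positive and satisfies (S1) and (S2). Its derivative is $O(1/t)$, so it belongs to $L^r$ for every $r>1$.

Suppose that $\omega$ is a positive integer and that some solution tends to $x^*$. Then the function $y$ in (9) also tends to $x^*$. Integrate (9) over $[t,2t]$. The integrals of $|\gamma'|$ and $\gamma^2$ over this interval are bounded, and $h_{il}(x^*)=0$. Since $\gamma'=p'/(1+t)+O(t^{-3/2})$, we obtain, with $\psi$ from (12),

$$
\lim_{t\to\infty}\big(y_1(2t)-y_1(t)\big)=\frac{\log2}{2\pi}\int_0^{2\pi}p\,\psi\,ds=3^{-\omega}\sqrt{\omega/2}\;a_\vartheta\log2\ne0 .
$$

This contradicts the convergence of $y$. Thus no solution tends to $x^*$ at any integer frequency, although Theorem 1(ii) gives convergence at almost every frequency. In particular, the conclusion "for all sufficiently small $\varepsilon$" of [10] cannot be retained under the condition $\gamma'\in L^r$ for any $r>1$.
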